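\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf Optimal Peeling Orders for All Generalized Mean\\ Densest Subgraphs at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The $p$-mean densest subgraph problem asks for a subgraph whose degrees have the largest power mean with exponent $p$. \citet{veldt} asked whether one ordering of the vertices can define nested subgraphs that approximate this objective well over a wide range of $p$. The standard peeling order is known to do so for $p\le1$. We answer the question in general. On any interval of exponents that extends above $1$, a constant ratio is impossible, regardless of running time. The best worst-case ratio on $n$-vertex graphs is
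\[
\Theta\!\left(\frac{\sqrt{\log n}}{(\log\log n)^{3/2}}\right)\ \text{for all }p\ge1,\qquad
(\log n)^{\frac9{16}+o(1)}\ \text{for all }p>0,\qquad
n^{\frac{2-\sqrt2}{4}+o(1)}\ \text{for all real }p.
\]
More generally, for every set of positive exponents bounded away from $0$ and every number of orderings, we give a formula for the optimal ratio up to a constant factor. A deterministic algorithm (\textsc{NestPeel}) attains it in $O((m+n)\log^2n)$ time on graphs with $m$ edges. In particular, one ordering gives a constant ratio for all positive integers $p$, whereas a constant ratio on $[1,2]$ takes $\Theta(\sqrt{\log n})$ orderings.
\end{abstract}

\section{Introduction}

Finding dense subgraphs is a basic task in graph mining. A subgraph of maximum average degree can be found by network flows~\citep{goldberg}, but on large graphs the usual tool is peeling: delete the vertices one at a time and keep the best set seen. The rule that deletes a vertex of minimum degree (\textsc{SimPeel}) gives a $2$-approximation for the average degree~\citep{charikar} and maximizes the minimum degree exactly~\citep{matula}. Its output is a nested family of sets, which is easy to store and to explore. Nestedness is also the goal of other density decompositions~\citep{tatti}.

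\citet{veldt} unified these objectives by taking the $p$-mean of the degrees. For $p\ge1$ they gave an exact polynomial-time algorithm and a peeling rule, \textsc{GenPeel}, with ratio $(p+1)^{1/p}$. Near-linear-time versions were found by \citet{chekuri} and by \citet{fan}, whose algorithm is called \textsc{GenPeel++}. For finite $p<1$ the problem is NP-hard~\citep{chandra}.

The purpose of the parameter $p$ is to let a user compare different notions of density in one graph. However, the peeling order of \textsc{GenPeel} depends on $p$. \citet[Section~7]{veldt} therefore asked whether a single ordering, obtained by peeling or by any other method, can serve a wide range of $p$. They pointed out that this is open even for $p\ge1$. \citet{fan} showed that the \textsc{SimPeel} order has ratio $2^{1/p}$ for every $0<p<1$, and \citet{chekuri} showed that it has ratio $2$ for every $p\le1$. For $p>1$ this particular order can be arbitrarily bad~\citep{veldt}. To our knowledge, no lower bound against arbitrary orderings was known.

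Related questions have been studied for other problems. All-norm approximation seeks one solution for all $\ell_p$ norms~\citep{azar}, and discretizing $p$ gives portfolios of logarithmically many solutions~\citep{golovin,gupta}. Incremental optimization nests solutions of different sizes by doubling~\citep{lin,bernstein}. We use both discretization and doubling. The difficulty here is that many exponents can require disjoint solutions of the \emph{same} size, and taking their union dilutes each of them. We show that a solution for $p>1$ can be moved to about $p/(p-1)$ different size scales at constant cost. This turns nesting into a load-balancing problem, and explicit graphs show that nothing better is possible.

\medskip
Our \textbf{contributions} are as follows.
\begin{itemize}
\item For every fixed $a>0$, every set $P\subseteq[a,\infty]$ and every $r$, we determine the best ratio of $r$ orderings on $P$ up to a constant factor. We attain it in near-linear time (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

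\item For one ordering, the optimal ratio is $\Theta(\sqrt{\log n}/(\log\log n)^{3/2})$ on $[1,\infty]$. It is $\Theta((\log n/\log\log n)^{1/(2a)})$ on $[a,b]$ whenever $1<a<b$ (Corollary~\ref{cor:main}). So for constant ratios, the question of \citet{veldt} has a negative answer even on arbitrarily short intervals.

\item The answer changes at $p=0$ and again below it. It is $(\log n)^{9/16}$ on $[0,\infty]$, up to a power of $\log\log n$ (Theorems~\ref{thm:zeroup} and~\ref{thm:zerolow}). It is $n^{(2-\sqrt2)/4}$ on $[-\infty,\infty]$, up to logarithmic factors (Theorems~\ref{thm:allup} and~\ref{thm:alllow}).

\item A constant ratio remains impossible if the nested sets are replaced by an arbitrary hierarchical clustering (Theorem~\ref{thm:laminar}).
\end{itemize}
None of the lower bounds uses a complexity assumption.

\section{Technical Preliminaries}

Let $G=(V,E)$ be a simple graph with at most $n$ vertices and $m\ge1$ edges, and let $\mathcal N(v)$ be the neighborhood of $v$. Put $d_v(S)=|\mathcal N(v)\cap S|$ for $v\in S$ and $d_v(S)=0$ otherwise. The vector of these degrees is $d(S)$. Logarithms are binary, and we write
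\[
\Lambda=\log n,\qquad \ell=\log\log n,\qquad \theta=1/p,\qquad \theta_j=1/p_j .
\]
Running times count real operations, including powers and logarithms, at unit cost. We have not optimized constants.

\paragraph{Dense Subgraph Problems}
The $p$-density of $S$ and its optimum are
\[
M_p(S)=\Big(\frac1{|S|}\sum_{v\in S}d_v(S)^p\Big)^{1/p},\qquad \OPT_p=\max_{S\subseteq V}M_p(S).
\]
For $p=-\infty,0,\infty$ we take the minimum, the geometric mean and the maximum of the degrees. We set $M_p(S)=0$ if $S$ is empty, or if $p\le0$ and $S$ has an isolated vertex. A set $S$ is a \emph{$c$-approximation for $p$} if $M_p(S)\ge\OPT_p/c$.

Throughout, $\kappa=\OPT_{-\infty}$ is the degeneracy, and $C$ is a set of minimum degree $\kappa$. \textsc{SimPeel} finds $C$ in linear time.

\begin{fact}\label{fact}
\begin{enumerate}
\item[(a)] $M_p(S)$ is nondecreasing in $p$, and $M_q(S)\le n^{1/p-1/q}M_p(S)$ for $0<p<q$. If $S$ spans an edge, then $\log M_{1/\theta}(S)$ is convex in $\theta>0$.
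\item[(b)] If $p>0$ and $U\neq\emptyset$ contains all non-isolated vertices of $S$, then $M_p(U)\ge(|S|/|U|)^{1/p}M_p(S)$.
\item[(c)] $M_1(S)\le2\kappa$ for all $S$. Hence $C$ is a $2$-approximation for all $p\le1$.
\item[(d)] \citep{fan} For $1\le p<\infty$, \textsc{GenPeel++} returns a $(2(p+1))^{1/p}$-approximation, and thus a $4$-approximation, in $O((m+n)\log n)$ time.
\end{enumerate}
\end{fact}
Part (a) consists of standard inequalities for power means; the convexity is H\"older's inequality. Part (b) holds because $d(U)\ge d(S)$ coordinatewise. Part (c) holds because $S$ can be emptied by deleting vertices of degree at most $\kappa$.

\paragraph{Nested Solutions}
A \emph{chain} is a family of vertex sets that is totally ordered by inclusion. The sets visited by a peeling order form a chain, and every chain is visited by some order. We always include $V$, which is optimal for $p=\infty$.

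\begin{definition}
A family of sets has \emph{ratio $c$ on $P$} if it contains a $c$-approximation for each $p\in P$. Let $R_n(P,r)$ be the least $c\ge1$ such that every graph on at most $n$ vertices has $r$ chains that together have ratio $c$ on $P$. Put $R_n(P)=R_n(P,1)$.
\end{definition}

Our formula for $R_n(P,r)$ is the following quantity, which does not involve graphs.

\begin{definition}\label{def:phi}
For a sequence $1<p_1<\dots<p_K<\infty$ write $g_j=\theta_j-\theta_{j+1}$. The sequence is \emph{separated} if $\sum_{j<K}1/g_j\le10\log n$. Let $\Phi_n(P,r)$ be the least $c\ge1$ such that every separated sequence in $P$ satisfies
\begin{equation}\label{eq:phi}
\Big(1-\frac1{p_1}\Big)\sum_{j=1}^Kc^{-p_j}\le r .
\end{equation}
\end{definition}
Since $\sum_j g_j<1$, the Cauchy--Schwarz inequality shows that a separated sequence has length at most $K_0:=1+\sqrt{10\Lambda}$. In particular, $\Phi_n(P,r)\le K_0$.

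Split $(0,1)$ into $\lceil\Lambda\rceil$ equal intervals. For each interval, choose one $p\in P$ whose reciprocal lies in it, if there is one. We call the chosen set $Q$ a \emph{net} for $P$. By Fact~\ref{fact}(a), ratio $c$ on $Q$ implies ratio $4c$ on $P\cap(1,\infty)$. Our algorithm receives $P$ in the form of a net.

\section{Structure Properties of Near-Optimal Solutions}

We first ask how many essentially different exponents one graph can have. The next lemma refines the familiar square-root bound for approximating a convex function by linear pieces~\citep{rote}.

\begin{lemma}\label{lem:anchors}
Given a net $Q$, in $O((m+n)\log^2n)$ time we can find a separated sequence $p_1<\dots<p_K$ in $Q$, whose members we call \emph{anchors}, with the following property. For each $q\in Q$ there is an anchor $p_j\le q$ such that, for all $\beta\ge1$, every $\beta$-approximation for $p_j$ is a $2^9\beta^2$-approximation for $q$.
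\end{lemma}

\begin{proof}
Let $F(\theta)=\log\OPT_{1/\theta}$. By Fact~\ref{fact}(a), $F$ is convex on $(0,\infty)$ and its right derivative $F'$ takes values in $[-\Lambda,0]$. Put
\[
\Gamma(\theta,g)=F(\theta-g)+F(\theta+g)-2F(\theta).
\]
Fact~\ref{fact}(c,d) gives an estimate of $F(\theta)$ in $[F(\theta)-2,F(\theta)]$. So we can estimate $\Gamma$ within $\pm4$.

Scan $Q$ in increasing order, starting with the anchor $p_1=\min Q$. When $q$ is reached and $p_j$ is the latest anchor, put $g=\theta_j-1/q$. Make $q$ a new anchor if the estimate of $\Gamma(\theta_j,g)$ exceeds $5$. The scan uses $O(\log n)$ peeling runs.

If $q$ does not become an anchor, then $\Gamma(\theta_j,g)\le9$. For a $\beta$-approximation $S$ for $p_j$, convexity of $\log M_{1/\theta}(S)$ gives
\[
\log M_q(S)\ge2\big(F(\theta_j)-\log\beta\big)-F(\theta_j+g)\ge F(1/q)-9-2\log\beta .
\]

It remains to bound $X=\sum_{j<K}1/g_j$. Since $\Gamma(\theta_j,g_j)>1$, convexity gives
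\[
1/g_j\le F'(\theta_j+g_j)-F'(\theta_{j+1}).
\]
The terms with $j\le2$ therefore contribute at most $2\Lambda$. If $j\ge3$ and $g_j\le g_{j-1}+g_{j-2}$, the term is at most $F'(\theta_{j-2})-F'(\theta_{j+1})$. These bounds telescope to at most $3\Lambda$. Every other term is at most $1/(g_{j-1}+g_{j-2})\le\frac14(1/g_{j-1}+1/g_{j-2})$. Hence $X\le5\Lambda+X/2$.
\end{proof}

From now on, $T_j$ denotes the output of \textsc{GenPeel++} for the anchor $p_j$. Taking a net for $(1,\infty)$ gives the following.

\begin{corollary}\label{cor:portfolio}
There are $K\le K_0$ sets $T_1,\dots,T_K$, computable in $O((m+n)\log^2n)$ time, that have ratio $O(1)$ on $(1,\infty)$.
\end{corollary}

These sets need not be nested. To make room for them in a chain, we show how to shrink a solution.

\begin{lemma}\label{lem:shrink}
Given a nonempty set $T$ and $0<\alpha\le1$, in deterministic $O(m+n)$ time we can find a set $T[\alpha]\subseteq T$ that is either empty or has size between $\alpha|T|$ and $3\alpha|T|$, such that
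\[
\alpha^{1-1/p}M_p(T)\le24\,M_p(T[\alpha])+64\kappa\qquad\text{for all }1\le p<\infty .
\]
\end{lemma}

\begin{proof}
Write $t=|T|$, $d_v=d_v(T)$ and $h=64\kappa/\alpha$. Let $H=\{v\in T:d_v>h\}$. Since $\sum_vd_v\le2\kappa t$, we have $|H|\le\alpha t/32$ and
\begin{equation}\label{eq:light}
\Big(\sum_{v\in T\setminus H}d_v^p\Big)^{\theta}\le(2\kappa t)^\theta h^{1-\theta}\le64\kappa\,t^\theta\alpha^{\theta-1}.
\end{equation}
If $H$ is empty, return the empty set. Otherwise $\alpha t\ge32$. Partition $H$ into the nonempty classes among $H_i=\{v:2^ih<d_v\le2^{i+1}h\}$, $i\ge0$. Let $X$ contain each vertex of $T$ independently with probability $\alpha$, and put
\[
Y=\frac{|X|}{2\alpha t}+\sum_i\frac8{|H_i|}\sum_{v\in H_i}\Big(\frac{|\mathcal N(v)\cap X|}{\alpha d_v}-1\Big)^2 .
\]
For $v\in H_i$, the square has expectation at most $1/(\alpha d_v)\le2^{-i}/64$. So $\mathbb EY\le3/4$. The indicator of a vertex $u$ occurs in at most $d_u$ squares, so the method of conditional expectations finds an $X$ with $Y\le1$ in linear time.

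For this $X$ we have $|X|\le2\alpha t$, and at least half of the vertices $v$ in each $H_i$ have at least $\alpha d_v/2$ neighbors in $X$. Let $T[\alpha]=X\cup H$, padded inside $T$ to size $\lceil\alpha t\rceil$ if it is smaller. Then $\|d(T[\alpha])\|_p^p\ge\frac12(\alpha/4)^p\sum_{v\in H}d_v^p$, and so
\[
\Big(\sum_{v\in H}d_v^p\Big)^\theta\le\frac8\alpha(3\alpha t)^\theta M_p(T[\alpha])\le24\,t^\theta\alpha^{\theta-1}M_p(T[\alpha]).
\]
Adding \eqref{eq:light} proves the lemma.
\end{proof}

\section{Algorithms}

\subsection{An Optimal Nested Peeling Algorithm when $p\ge a>0$}

Algorithm~\ref{alg} has a \emph{slot} $(i,u)$ for each chain $i\in\{1,\dots,r\}$ and each integer $u$. The slot has room for $O(2^u)$ vertices. To keep ratio $O(c)$, a solution for $p_j$ must fill a $c^{-p_j}$ fraction of its slot. Lemma~\ref{lem:shrink} lets it choose among about $1/(1-\theta_j)$ slots in each chain.

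\begin{algorithm}[H]
\caption{Nested Peeling Algorithm (\textsc{NestPeel})}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: a graph $G$, a net $Q$ for $P$, and an integer $r\ge1$
\State \textbf{Output}: at most $r$ chains
\State Compute $C$, the anchors $p_1<\dots<p_K$, and the sets $T_1,\dots,T_K$
\State $c:=$ the least of $1,2,4,\dots$ such that $(1-\theta_j)\sum_{h\ge j}c^{-p_h}\le r$ for all $j$
\State Start with every slot empty and of load $0$
\For{$j:=K$ down to $1$}
\State $w_j:=c^{-p_j}$ and $W_j:=\lceil1/(1-\theta_j)\rceil$
\State Among the slots $(i,u)$ with $2^{-W_j}<2^uw_j/|T_j|\le1$, choose one of least load
\State $\alpha_j:=2^uw_j/|T_j|$; put $T_j[\alpha_j]$ in this slot and add $w_j$ to its load
\EndFor
\State $U_{i,u}:=$ the union of the sets in all slots $(i,u')$ with $u'\le u$, together with $C$ if $|C|\le2^u$
\State Return the distinct chains among $\{U_{i,u}:u\in\mathbb Z\}\cup\{V\}$, $i=1,\dots,r$
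\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $a>0$ and $P\subseteq[a,\infty]$. \textsc{NestPeel} runs in $O((m+n)\log^2n)$ time, and its chains have ratio $O(\Phi_n(P,r))$ on $P$. The constant in the ratio depends only on $a$.
\end{theorem}

\begin{proof}
Every final segment of a separated sequence is separated, so $c\le2\Phi_n(P,r)$. Anchor $j$ chooses among $rW_j\ge\sum_{h\ge j}w_h$ slots. The chosen slot therefore has load at most $1$ before the step and at most $2$ after it. Since $|T_j[\alpha_j]|\le3\cdot2^uw_j$, slot $(i,u)$ holds at most $6\cdot2^u$ vertices. Thus
\[
|U_{i,u}|\le13\cdot2^u .
\]
In particular, some output set contains $C$ and has at most $26|C|$ vertices. By Fact~\ref{fact}(b), its $p$-density is at least $26^{-1/a}M_p(C)$ for every $p\ge a$. This handles $p\le1$.

Now take $q\in Q$ with anchor $p_j\le q$. We have $\alpha_j^{1-\theta_j}\ge2^{-W_j(1-\theta_j)}\ge1/4$. By Lemma~\ref{lem:shrink}, either $C$ or $T_j[\alpha_j]$ is an $O(1)$-approximation for $p_j$, and hence for $q$ by Lemma~\ref{lem:anchors}. If it is $C$, we are done. Otherwise $T_j[\alpha_j]$ is nonempty, so it has at least $2^uw_j$ vertices, where $(i,u)$ is its slot. Since $q\ge p_j$,
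\[
M_q(U_{i,u})\ge(w_j/13)^{1/q}M_q(T_j[\alpha_j])\ge\frac{M_q(T_j[\alpha_j])}{13c}.
\]
Passing from $Q$ to $P$ costs a constant factor.

At most $K$ slots are ever occupied, so each choice needs to inspect at most $K+1$ slots, and there are at most $K+1$ distinct chains. Each chain is output as an ordering. Lemma~\ref{lem:anchors} dominates the running time.
\end{proof}

\subsection{Including the Geometric Mean}

For $p\le0$, a few vertices of low degree can ruin a set. We must therefore limit what enters the chain before $C$. In the next two proofs we list some sets and let the chain consist of their successive unions. The sets $T_1,\dots,T_K$ come from Corollary~\ref{cor:portfolio}, and $A_p$ denotes the largest $p$-density in the chain.

\begin{theorem}\label{thm:zeroup}
$R_n([0,\infty])=O((\log n)^{9/16})$, and such a chain can be found in deterministic $O((m+n)\log^2n)$ time.
\end{theorem}

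\begin{proof}
Put $\alpha_j=\min\{1,|C|/(K\Lambda|T_j|)\}$. First list the sets $T_j[\alpha_j]$ by increasing size, and then drop the isolated vertices of each. Next list $C$. Finally list the sets $T_j$ by increasing size.

The first phase uses at most $3|C|/\Lambda$ vertices. The union $U$ ending with $C$ has no isolated vertex, so
\[
M_0(U)\ge\kappa^{|C|/|U|}\ge\kappa^{1-3/\Lambda}\ge\kappa/8 .
\]
This handles $p\in[0,1]$ and shows that $A_p\ge\kappa/8$ for all $p\ge0$.

For $1<p<\infty$, let $T_j$ be an $O(1)$-approximation and put $z=|C|/|T_j|$. The union ending with $T_j$ has at most $(4z+K)|T_j|$ vertices. The union ending with $T_j[\alpha_j]$ has at most $K|T_j[\alpha_j]|$ vertices. Fact~\ref{fact}(b) and Lemma~\ref{lem:shrink} give
\[
\OPT_p/A_p=O\big(\min\{(z+K)^\theta,\ K^\theta\alpha_j^{\theta-1}\}\big).
\]
If $z\le K$ or $\alpha_j=1$, this is $O(K)=O(\Lambda^{1/2})$. Otherwise, bound the minimum by the geometric mean with weights $1-\theta$ and $\theta$. Up to a constant, this mean is
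\[
z^{\theta(1-\theta)}\big(K^\theta(K\Lambda/z)^{1-\theta}\big)^\theta=K^\theta\Lambda^{\theta(1-\theta)}=O\big(\Lambda^{\theta(3/2-\theta)}\big).
\]
The last exponent is at most $9/16$.
\end{proof}

\subsection{Including Negative Exponents}

Let $\gamma=(2-\sqrt2)/4=1/(4+2\sqrt2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gamma}
1+\frac1\theta+\frac2{1-\theta}\ge1+(1+\sqrt2)^2=\frac1\gamma\qquad(0<\theta<1).
\end{equation}

\begin{theorem}\label{thm:allup}
$R_n([-\infty,\infty])=O(n^\gamma\log n)$, and such a chain can be found in expected $O((m+n)\log^2n)$ time.
\end{theorem}

\begin{proof}
Let $c=n^\gamma$. We first find a nonempty set $C'$ with minimum degree at least $\kappa/c$ and size $O(n\Lambda/c)$. If $\kappa\le c$, take an edge. Otherwise keep each vertex of $C$ independently with probability $\min\{1,16\ln n/c\}$. By the Chernoff and Markov inequalities, with constant probability the sample is small enough and contains at least $\kappa/c$ neighbors of every vertex of $C$. Repeat until this happens.

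Put $T_0=C$, and call $T_j$ \emph{small} if $|T_j|\le n/c$. Let $T_j^\circ$ be what remains of $T_j$ after repeatedly deleting vertices of degree less than $\kappa/c$. First list $T_j^\circ$ for the small sets, by increasing $|T_j|$. Next list $C'$. Finally list all the sets $T_j$ by increasing size.

The union ending with $C'$ has size $O(n\Lambda/c)$ and minimum degree at least $\kappa/c$. It is thus a $2c$-approximation for every $p\le1$. For $1<p<\infty$ and any $T=T_j$, the last phase gives
\begin{equation}\label{eq:last}
M_p(T)\le O(\Lambda)\max\{1,n/(c|T|)\}^\theta A_p .
\end{equation}
If $T$ is small, the first phase gives
\begin{equation}\label{eq:first}
\|d(T^\circ)\|_p\le O(\Lambda)|T|^\theta A_p .
\end{equation}
Since $C^\circ=C$, one of these two bounds shows that $\kappa=O(\Lambda)A_p$.

It suffices to prove $M_p(T)=O(c\Lambda)A_p$ for each $T=T_j$. If $T$ is not small, or if $|T|\ge c^{2/(1-\theta)}$, this follows from \eqref{eq:gamma} and \eqref{eq:last}. In the remaining case put $e=d(T)-d(T^\circ)$. If $\kappa\le c$, only isolated vertices were deleted and $e=0$. Otherwise $\|e\|_1\le2\kappa|T|/c$ and $\|e\|_\infty\le|T|<c^{2/(1-\theta)}$, so
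\[
\|e\|_p\le\|e\|_1^\theta\|e\|_\infty^{1-\theta}\le(2\kappa/c)^\theta|T|^\theta c^2\le2c\kappa|T|^\theta .
\]
Together with \eqref{eq:first} and the triangle inequality, this proves the claim.
\end{proof}

\section{Lower Bounds}

Throughout this section $n$ is sufficiently large, and
\[
B=\lfloor\Lambda/60\rfloor,\qquad\sigma=2^{50B},\qquad\eta=1/\ell .
\]
Note that $\Lambda^\eta=2$. So if a number lies between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$, changing its exponent by $O(\eta)$ changes its power by only a constant factor.

\subsection{The Hard Graphs}

Let $N$ be a power of $4$, and let $k,D$ be powers of $2$ with $k\le\sqrt N\le D\le N$ and $k^2\le D$. Let $\mathbb F$ be the field with $\sqrt N$ elements. Partition $\mathbb F$ into blocks of size $D/\sqrt N$, and fix $k$ distinct \emph{slopes} in $\mathbb F$. A slope $s$ and a block $I$ define the \emph{strip} $\{(\xi,\zeta)\in\mathbb F^2:\zeta-s\xi\in I\}$. Let $H(N,k,D)$ be the incidence graph of the points and the strips. It has $N$ points of degree $k$ and $kN/D\le N$ strips of degree $D$. The next lemma is an $\ell_p$ form of the usual mixing bound for pairwise independent hashing.

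\begin{lemma}\label{lem:strip}
Let $1<p<\infty$ and $\mu=k^\theta D^{1-\theta}$. The graph $H(N,k,D)$ has $p$-density at least $\mu/2$. Every vertex set $S$ containing exactly $x$ points satisfies
\[
\|d(S)\|_p\le\mu\big(xN^{\theta-1}+3k^{-\min\{\theta,1-\theta\}}|S|^\theta\big).
\]
\end{lemma}

\begin{proof}
The $p$-th powers of the strip degrees sum to $N\mu^p$, and there are at most $2N$ vertices. This proves the first claim.

Let $X$ be the set of points in $S$. Write the number of points of $X$ in a strip $v$ as $Dx/N+e_v$. The constant part has $\ell_p$ norm $\mu xN^{\theta-1}$. Clearly $\|e\|_1\le2kx$ and $\|e\|_\infty\le D$.

For each slope $s$, consider the space of mean-zero functions on $\mathbb F^2$ that are constant on the strips of slope $s$. These spaces are mutually orthogonal, because $(\xi,\zeta)\mapsto(\zeta-s\xi,\zeta-s'\xi)$ is a bijection when $s\ne s'$. The projection of $\mathbf 1_X$ onto the space for $s$ equals $e_v/D$ on each strip $v$ of slope $s$. Bessel's inequality gives $\|e\|_2^2\le Dx$. Hence
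\begin{align*}
\|e\|_p^p&\le\|e\|_1^{2-p}\|e\|_2^{2(p-1)}\le2k^{1-p}\mu^px&&\text{if }p\le2,\\
\|e\|_p^p&\le D^{p-2}\|e\|_2^2\le k^{-1}\mu^px&&\text{if }p\ge2.
\end{align*}
In both cases $\|e\|_p\le2\mu k^{-\min\{\theta,1-\theta\}}x^\theta$. Finally, every point has degree at most $k=\mu(k/D)^{1-\theta}\le\mu k^{\theta-1}$. The triangle inequality completes the proof.
\end{proof}

We now take one such graph for each exponent, tuned so that it dominates the others at that exponent.

\begin{lemma}\label{lem:hard}
Let $1<p_1<\dots<p_K<\infty$, and let $N_1,\dots,N_K$ be powers of $4$ in $[2^{40B},\sigma]$. Put $\tau_j=1+|\log(N_j/N_{j+1})|$ and suppose that $\sum_{j<K}\tau_j/g_j\le B/2$. Then there are $k_j\in[2^B,2^{3B}]$ and $D_j\in[2^{29B},2^{31B}]$ such that the disjoint union $G_0$ of the graphs $H_j=H(N_j,k_j,D_j)$ has at most $2^{51B}$ vertices and satisfies
\begin{equation}\label{eq:hard}
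\|d(S)\|_{p_j}\le2\mu_j\big(y_j(S)N_j^{\theta_j-1}+3\varepsilon_j|S|^{\theta_j}\big)\qquad\text{for all $S$ and $j$.}
\end{equation}
Here $x_i(S)$ is the number of points of $H_i$ in $S$, and
\[
\mu_j=k_j^{\theta_j}D_j^{1-\theta_j},\qquad
\varepsilon_j=2^{-B\min\{\theta_j,1-\theta_j\}},\qquad
y_j(S)=\sum_i2^{-|i-j|}\min\{1,N_j/N_i\}\,x_i(S).
\]
\end{lemma}

\begin{proof}
Define affine functions on $[0,1]$ by
\[
\lambda_1(\theta)=2B\theta+30B(1-\theta),\qquad
\lambda_{j+1}(\theta)=\lambda_j(\theta)+\tau_j(\theta_j+\theta_{j+1}-2\theta)/g_j .
\]
The hypothesis gives $|\lambda_j-\lambda_1|\le B$. So $k_j=2^{\lfloor\lambda_j(1)\rfloor}$ and $D_j=2^{\lfloor\lambda_j(0)\rfloor}$ lie in the stated ranges, and each $H_j$ is defined. Also $K\le1+B/2$, which bounds the number of vertices.

The difference $\lambda_{h+1}-\lambda_h$ is at least $\tau_h$ for $\theta\le\theta_{h+1}$ and at most $-\tau_h$ for $\theta\ge\theta_h$. Summing these differences gives $\lambda_j(\theta_j)-\lambda_i(\theta_j)\ge|i-j|+|\log(N_i/N_j)|$. Therefore
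\[
k_i^{\theta_j}D_i^{1-\theta_j}\le2\mu_j\,2^{-|i-j|}\min\{N_i/N_j,\,N_j/N_i\}.
\]
Apply Lemma~\ref{lem:strip} with $p=p_j$ to each $S\cap H_i$. The first terms sum to at most $2\mu_jy_j(S)N_j^{\theta_j-1}$. The vector of second terms has $\ell_{p_j}$ norm at most $6\mu_j\varepsilon_j|S|^{\theta_j}$. This proves \eqref{eq:hard}.
\end{proof}

The functions $y_j$ are monotone under inclusion and satisfy
\begin{equation}\label{eq:y}
y_j(S)\le3N_j,\qquad\sum_jy_j(S)\le3|S| .
\end{equation}
Since $\OPT_{p_j}\ge\mu_j/2$, inequality \eqref{eq:hard} shows that if $\varepsilon_j\le1/(24c)$, then every $c$-approximation $S$ for $p_j$ satisfies
\begin{equation}\label{eq:serve}
y_j(S)\ge\frac1{8c}\,N_j^{1-\theta_j}|S|^{\theta_j}.
\end{equation}
A chain can meet only a limited number of such demands.

\begin{lemma}\label{lem:count}
Let $0<\delta\le1$ and $b_j\ge0$. Suppose that nonempty vertex sets $S_j$ of $G_0$, $j\in J$, lie in one chain, have size at most $z$, and satisfy $y_j(S_j)\ge b_j|S_j|(z/|S_j|)^\delta$. Then $\sum_{j\in J}b_j\le12/\delta$.
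\end{lemma}

\begin{proof}
For an integer $t\ge0$, consider the indices $j$ with $z2^{-t-1}<|S_j|\le z2^{-t}$. The largest of these sets contains the others, so their values $y_j(S_j)$ sum to at most $3z2^{-t}$ by \eqref{eq:y}. Each value is at least $b_jz2^{-t-1}2^{t\delta}$. Hence these $b_j$ sum to at most $6\cdot2^{-t\delta}$. Sum over $t$ and use $1-2^{-\delta}\ge\delta/2$.
\end{proof}

\subsection{Optimality of \textsc{NestPeel}}

\begin{theorem}\label{thm:lower}
For every $P$ and $r$, we have $R_n(P,r)=\Omega(\Phi_n(P,r))$, with an absolute constant.
\end{theorem}

\begin{proof}
Write $\Phi=\Phi_n(P,r)$. We may assume that $\Phi$ exceeds a large constant. Since $\Phi\le K_0$, so does $n$. By Definition~\ref{def:phi}, some separated sequence in $P$ has $\delta\sum_j(\Phi/2)^{-p_j}>r$, where $\delta=1-\theta_1$.

Keep every hundredth term, starting with $p_1$. The summands decrease, so this divides their sum by at most $100$. By the inequality between harmonic and arithmetic means, the new gaps satisfy $\sum_j1/g_j\le\Lambda/1000$. Put $\phi=\Phi/400$ and $w_j=\phi^{-p_j}$, so that $\delta\sum_jw_j>2r$. Delete the final segment on which $w_j<1/K_0$. What remains satisfies
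\begin{equation}\label{eq:excess}
\delta\sum_jw_j>r,\qquad\phi^{p_j}\le K_0 .
\end{equation}

Let $N_j$ be the least power of $4$ that is at least $\sigma w_j$. Then $N_j\in[2^{40B},\sigma]$ and $\tau_j\le3+(p_{j+1}-p_j)\log\phi$. Since $(p_{j+1}-p_j)/g_j=p_jp_{j+1}$,
\[
\sum_j\tau_j/g_j\le3\Lambda/1000+K_0\log^2K_0\le B/2 .
\]
Let $G_0$ be the graph of Lemma~\ref{lem:hard}. We have $\varepsilon_j\le1/\phi$, because \eqref{eq:excess} gives
\[
2^{B\theta_j}\ge K_0^{\theta_j}\ge\phi
\qquad\text{and}\qquad
2^{B(1-\theta_j)}\ge B\delta\ge K_0\delta\ge\phi\,\delta\sum_iw_i\ge\phi .
\]

Suppose that $r$ chains in $G_0$ have ratio $c=\phi/200$, and let $S_j$ be a $c$-approximation for $p_j$ in one of them. Since $1/\phi=w_j^{\theta_j}$, inequality \eqref{eq:serve} gives
\[
y_j(S_j)\ge25\,w_j\,\sigma^{1-\theta_j}|S_j|^{\theta_j}.
\]
On the other hand, $y_j(S_j)\le3N_j\le12\sigma w_j$. Hence $|S_j|\le\sigma$, and then $y_j(S_j)\ge25w_j|S_j|(\sigma/|S_j|)^\delta$. Applying Lemma~\ref{lem:count} to each chain gives $25\sum_jw_j\le12r/\delta$. This contradicts \eqref{eq:excess}.
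\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $R_n(P,r)=\Theta(\Phi_n(P,r))$ whenever $\inf P>0$. We now evaluate this formula.

\begin{corollary}\label{cor:main}
Fix $0<a<b\le\infty$ with $b>1$.
\begin{enumerate}
\item[(a)] If $a\le1$, then $R_n([a,b])=\Theta\big(\sqrt{\log n}/(\log\log n)^{3/2}\big)$.
\item[(b)] If $a>1$, then $R_n([a,b])=\Theta\big((\log n/\log\log n)^{1/(2a)}\big)$.
\item[(c)] A constant ratio on $[a,b]$ requires $\Omega(\sqrt{\log n})$ chains, and $O(\sqrt{\log n})$ chains suffice.
\item[(d)] For $P\subseteq[a,\infty]$, the ratio $R_n(P)$ is bounded in $n$ if and only if there is a $c\ge1$ such that
\[
\Big(1-\frac1s\Big)\sum_{p\in P,\ s\le p<\infty}c^{-p}\le1\qquad\text{for all }s\in P\cap(1,\infty).
\]
In particular, it is bounded for $P=\{1,2,3,\dots\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a separated sequence and $c>1$, the Cauchy--Schwarz inequality and $g_j\le p_{j+1}-p_j$ give
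\[
\sum_jc^{-p_j}\le c^{-p_1}+\Big(10\Lambda\int_{p_1}^\infty c^{-2x}\,dx\Big)^{1/2}=c^{-p_1}\Big(1+\sqrt{5\Lambda/\ln c}\Big).
\]
For (a), use $(1-1/p_1)c^{-p_1}\le(p_1-1)c^{-p_1}\le1/(c\ln c)$. For (b), use $c^{-p_1}\le c^{-a}$. In each case \eqref{eq:phi} holds with $r=1$ when $c$ is a large constant times the stated bound.

Conversely, $K=\lfloor\sqrt{\omega\Lambda}\rfloor$ equally spaced values of $\theta$ spanning an interval of length $\omega$ give a separated sequence. For this sequence, \eqref{eq:phi} implies
\[
\Phi_n([a,b],r)\ge\big((1-\theta_1)K/r\big)^{\theta_K},
\]
provided its exponents lie in $[a,b]$. Use the interval $[1-2\eta,1-\eta]$ for (a), the interval $[1/a-\eta,1/a]$ for (b), and a fixed interval for (c). The upper bound in (c) holds because $\Phi_n(P,r)=1$ when $r\ge K_0$. Part (d) holds because every finite increasing sequence in $(1,\infty)$ is separated once $n$ is large. For the integers, take $c=2$.
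\end{proof}

\subsection{The Cost of the Geometric Mean}

For $p\le0$ we add a nearly regular graph that has no small dense part.

\begin{lemma}\label{lem:random}
For large $N$ and $100\log N\le d\le N$, there is an $N$-vertex graph $Z(N,d)$ with all degrees in $[d/2,2d]$ in which every set $S$ satisfies $M_1(S)\le6\max\{d|S|/N,\log N\}$.
\end{lemma}

\begin{proof}
Include each edge independently with probability $d/N$. The Chernoff bound gives the degree condition with probability $1-o(1)$. A binomial variable $X$ satisfies $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EX$~\citep[Theorem~4.4]{mu}. So a fixed set of size $s$ spans at least $3\max\{ds^2/N,s\log N\}$ edges with probability at most $N^{-3s}$. A union bound finishes the proof.
\end{proof}

\begin{theorem}\label{thm:zerolow}
$R_n((0,\infty])=R_n([0,\infty])=\Omega\big((\log n)^{9/16}/(\log\log n)^{21/16}\big)$.
\end{theorem}

\begin{proof}
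The first equality holds because chains are finite and $M_p(S)\to M_0(S)$ as $p\downarrow0$.

Let $h=\lceil2\ell\rceil$ and $K'=\lfloor\sqrt{\eta B}/(3h)\rfloor=\Theta(\Lambda^{1/2}\ell^{-3/2})$. Take $K=hK'$ equally spaced values $\theta_j$ spanning $[3/4-\eta,3/4]$. Split them into $h$ consecutive groups of size $K'$, and set $N_j=\sigma4^{-i}$ in group $i=0,\dots,h-1$. Then $\sum_j\tau_j/g_j\le3K^2/\eta\le B/2$, so Lemma~\ref{lem:hard} gives a graph $G_0$. Let $G$ be the disjoint union of $G_0$ and $Z=Z(\sigma,d)$, where $d=2^{4B}$. Consider a chain in $G$ with ratio $c$ on $[0,\infty]$. We may assume $c\le\Lambda$.

Let $U$ be a $c$-approximation for $p=0$ in the chain, so that $M_0(U)\ge d/(2\Lambda)$. Put $x=|U\cap G_0|$. Every edge of $G_0$ has a point as an endpoint, so every subgraph of $G_0$ has average degree at most $2^{3B+1}$. By the inequality between geometric and arithmetic means,
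\[
M_0(U)\le(2^{3B+1})^{x/|U|}(2d)^{1-x/|U|}=2d\cdot2^{-Bx/|U|}.
\]
Also $M_1(U)\ge d/(2\Lambda)>2^{3B+1}$, so $M_1(U\cap Z)\ge d/(2\Lambda)$. With Lemma~\ref{lem:random}, these bounds give
\begin{equation}\label{eq:U}
x\le\frac{\ell+2}{B}|U|,\qquad\frac{\sigma}{12\Lambda}\le|U|\le2\sigma .
\end{equation}

Let $S_j$ be a $c$-approximation for $p_j$ in the chain, and let $S_j'=S_j\cap G_0$. The vertices of $Z$ contribute at most $2d$ to $M_{p_j}(S_j)$, while $\mu_j\ge2^{7B}$. Both $d/\mu_j$ and $\varepsilon_j$ are thus $n^{-\Omega(1)}=o(1/c)$. As in \eqref{eq:serve}, we obtain from \eqref{eq:hard} that
\begin{equation}\label{eq:serve0}
y_j(S_j')\ge\frac1{8c}N_j^{1-\theta_j}|S_j|^{\theta_j}.
\end{equation}
In particular $S_j'$ is nonempty. By \eqref{eq:y}, $|S_j|\le\rho N_j$, where $\rho=(24c)^{p_K}=\Theta(c^{4/3})$.

The group sizes include all powers of $4$ in $[\sigma/\Lambda^3,\sigma]$. So by \eqref{eq:U}, some group has a common value $N_j=N$ with $\rho N<|U|\le4\rho N$. For $j$ in this group, $S_j$ is smaller than $U$ and is therefore contained in $U$. Hence
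\[
|S_j'|\le x\le z:=4\rho N(\ell+2)/B .
\]
By \eqref{eq:serve0}, Lemma~\ref{lem:count} applies to these $K'$ sets $S_j'$, with $\delta=1/4$ and
\[
b_j=\frac{(N/z)^{1-\theta_j}}{8c}=\Omega\big((\Lambda/\ell)^{1/4}c^{-4/3}\big).
\]
It gives $c^{4/3}=\Omega(K'(\Lambda/\ell)^{1/4})=\Omega(\Lambda^{3/4}\ell^{-7/4})$, as claimed.
\end{proof}

\subsection{The Cost of Negative Exponents}

Once a negative exponent is allowed, two exponents already force a polynomial loss.

\begin{theorem}\label{thm:alllow}
$R_n(\{-\infty,1+\sqrt2\})=\Omega(n^\gamma/\log n)$. Moreover, $R_n(\{p,q\})=n^{\Omega(1)}$ for every fixed $p<0$ and $1<q<\infty$.
\end{theorem}

\begin{proof}
Both graphs are the disjoint union of $Z=Z(\lfloor n/2\rfloor,d)$ and a star with $D$ leaves. In this proof $\theta=1/q$. The star shows that $\OPT_q\ge D^{1-\theta}/2$. A nonempty set $S$ with $x$ leaves satisfies
\begin{equation}\label{eq:star}
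M_q(S)\le2d+x/|S|^\theta .
\end{equation}

For the first claim take $q=1+\sqrt2$, $d=n^\gamma$ and $D=\lceil\sqrt n\rceil$. Then $n^{(1-\theta)/2}=d^2$ and $\sqrt n\,(d/n)^\theta=d$. Suppose that a chain has ratio $d/(13\Lambda)$. It contains a set $U$ of minimum degree at least $6.5\Lambda$. This set avoids the star, and $|U|\ge n/d$ by Lemma~\ref{lem:random}. So every set in the chain either has no leaf or has size at least $n/d$. By \eqref{eq:star}, its $q$-density is at most $4d$. Since $\OPT_q\ge d^2/2$, this is a contradiction.

For the second claim put $t=\min\{1,|p|\}$, $d=n^{(1-\theta)/4}$, $c=d^{t/4}$ and $D=\lceil n/c^2\rceil$. Suppose that a chain contains a $c$-approximation $U$ for $p$. Then $M_1(U)\ge M_{-t}(U)\ge d/(2c)$. Subgraphs of the star have average degree below $2$, so Lemma~\ref{lem:random} gives $|U|=\Omega(n/c)=\Omega(cD)$. Each leaf in $U$ contributes $1$ to $\sum_{v\in U}d_v(U)^{-t}$, so $U$ has at most $n(2c/d)^t\le2D/c$ leaves. Applying \eqref{eq:star} to subsets and to supersets of $U$, we see that every set in the chain has $q$-density at most
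\[
2d+O\big(D^{1-\theta}c^{-\min\{\theta,1-\theta\}}\big).
\]
Since $D^{1-\theta}\ge d^3$, the ratio at $q$ is $n^{\Omega(1)}$.
\end{proof}

\subsection{Failure of Hierarchical Decompositions}

The graphs above are disconnected, so one might hope to escape the lower bounds by also reporting the connected components of the sets in a chain. Those components form a \emph{laminar} family, in which any two sets are nested or disjoint. So do the clusters of any hierarchical clustering. We show that no such family achieves a constant ratio.

\begin{theorem}\label{thm:laminar}
There are graphs on at most $n$ vertices in which every laminar family has ratio $\Omega\big((\log n)^{1/8}/(\log\log n)^{3/8}\big)$ on $[2,3]$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hard} with $K=\lfloor\sqrt{\eta B/2}\rfloor$ equally spaced values $\theta_j$ spanning $[1/2-\eta,1/2]$, and with all $N_j=\sigma$. Let $L=\Theta(\sqrt{K/\ell})$ be a power of $2$. Since $L^K$ divides $L\sigma$, a set of $L\sigma$ vertices has subsets $X_1,\dots,X_K$ of size $\sigma$ that are mutually independent as events under the uniform measure. Form $G$ on this set and the strips by identifying the points of each $H_i$ with $X_i$. It has at most $2L\sigma\le n$ vertices, and each $H_i$ is an induced subgraph.

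For a vertex set $S$ of $G$, put
\[
y_j(S)=\sum_i2^{-|i-j|}|S\cap X_i|\le3\min\{\sigma,|S|\}.
\]
Suppose that a laminar family has ratio $c\le\Lambda$, and let $S_j$ be a $c$-approximation for $p_j$ in it. The preimage of $S_j$ in $G_0$ has at most $K|S_j|$ vertices and the same strip degrees. The points of $G$ have degree at most $K2^{3B}$, while $\mu_j\ge2^{14B}$. So the error terms arising from \eqref{eq:hard} are again negligible, and \eqref{eq:serve} holds for $S_j$. With the upper bound on $y_j$, it places $|S_j|/\sigma$ between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. We may thus replace $\theta_j$ by $1/2$ in \eqref{eq:serve}, which gives
\begin{equation}\label{eq:lam}
y_j(S_j)=\Omega\big(\sqrt{\sigma|S_j|}/c\big),\qquad\Omega(\sigma/c^2)\le|S_j|\le O(c^2\sigma).
\end{equation}
In particular $y_j(S_j)=\Omega(|S_j|/c^2)$. Our goal is $c^2=\Omega(L)$, so we may assume that $y_j(S_j)\ge24|S_j|/L$ for all $j$.

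For $I\subseteq\{1,\dots,K\}$, let $f(v)$ count the indices $i\in I$ with $v\in X_i$. Independence gives $\sum_v2^{f(v)}\le2L\sigma(1+1/L)^{|I|}$. By Jensen's inequality, the average of $f$ over a nonempty set $S$ is at most $\log(2L\sigma/|S|)+2|I|/L$. Taking $I=\{i:|S\cap X_i|>2|S|/L\}$ yields
\begin{equation}\label{eq:entropy}
\sum_j\Big(y_j(S)-\frac{6|S|}L\Big)_+\le3\sum_i\Big(|S\cap X_i|-\frac{2|S|}L\Big)_+\le3|S|\log\frac{2L\sigma}{|S|}.
\end{equation}

Fix a power $s$ of $2$, and consider the indices $j$ with $s/2<|S_j|\le s$. The maximal sets among these $S_j$ are pairwise disjoint. If $S$ is the maximal one containing $S_j$, then
\[
y_j(S)-6|S|/L\ge y_j(S_j)-12|S_j|/L\ge y_j(S_j)/2 .
\]
Summing \eqref{eq:entropy} over the maximal sets shows that these values $y_j(S_j)$ total $O(\ell L\sigma)$. By \eqref{eq:lam}, there are $O(\ell Lc\sqrt{\sigma/s})$ such indices. Summing over $s=\Omega(\sigma/c^2)$ gives $K=O(\ell Lc^2)$. Hence $c^2=\Omega(L)=\Omega(\Lambda^{1/4}\ell^{-3/4})$.
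\end{proof}

\section{Conclusion}

We have determined how well nested subgraphs can approximate the generalized mean objectives simultaneously. For positive exponents bounded away from $0$, the answer is $\Theta(\Phi_n(P,r))$, and it is attained with $O(\log n)$ runs of \textsc{GenPeel++} followed by a load-balancing step. The constant ratio of \textsc{SimPeel} on $[-\infty,1]$ cannot be extended past $p=1$ by any ordering. A power of $\log\log n$ remains between our bounds on $[0,\infty]$, and a factor $O(\log^2n)$ remains on $[-\infty,\infty]$. For laminar families on $[1,\infty]$, we have placed the exponent of $\log n$ between $1/8$ and $1/2$, and its value is open.

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2004)]{azar}
Y.~Azar, L.~Epstein, Y.~Richter, and G.~J. Woeginger. All-norm approximation algorithms. \emph{Journal of Algorithms}, 52(2), 2004.

\bibitem[Bernstein et~al.(2017)]{bernstein}
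A.~Bernstein, Y.~Disser, and M.~Gro{\ss}. General bounds for incremental maximization. In \emph{ICALP}, 2017.

\bibitem[Chandrasekaran et~al.(2024)]{chandra}
K.~Chandrasekaran, C.~Chekuri, M.~R. Torres, and W.~Zhu. On the generalized mean densest subgraph problem: Complexity and algorithms. In \emph{APPROX/RANDOM}, 2024.

\bibitem[Charikar(2000)]{charikar}
M.~Charikar. Greedy approximation algorithms for finding dense components in a graph. In \emph{APPROX}, 2000.

\bibitem[Chekuri and Torres(2023)]{chekuri}
C.~Chekuri and M.~R. Torres. On the generalized mean densest subgraph problem: Complexity and algorithms. arXiv:2306.02172, 2023.

\bibitem[Fan et~al.(2023)]{fan}
C.~Fan, P.~Li, and H.~Peng. Faster algorithms for generalized mean densest subgraph problem. arXiv:2310.11377, 2023.

\bibitem[Goldberg(1984)]{goldberg}
A.~V. Goldberg. Finding a maximum density subgraph. Technical report, University of California, Berkeley, 1984.

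\bibitem[Golovin et~al.(2008)]{golovin}
D.~Golovin, A.~Gupta, A.~Kumar, and K.~Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. In \emph{FSTTCS}, 2008.

\bibitem[Gupta et~al.(2025)]{gupta}
S.~Gupta, J.~Moondra, and M.~Singh. Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555, 2025.

\bibitem[Lin et~al.(2010)]{lin}
G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM Journal on Computing}, 39(8), 2010.

\bibitem[Matula and Beck(1983)]{matula}
D.~W. Matula and L.~L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. \emph{Journal of the ACM}, 30(3), 1983.

\bibitem[Mitzenmacher and Upfal(2005)]{mu}
M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

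\bibitem[Rote(1992)]{rote}
G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48, 1992.

\bibitem[Tatti and Gionis(2015)]{tatti}
N.~Tatti and A.~Gionis. Density-friendly graph decomposition. In \emph{WWW}, 2015.

\bibitem[Veldt et~al.(2021)]{veldt}
N.~Veldt, A.~R. Benson, and J.~Kleinberg. The generalized mean densest subgraph problem. In \emph{KDD}, 2021. arXiv:2106.00909.

\end{thebibliography}

\end{document}
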